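\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Federated Optimization under Heavy-Tailed Noise: Unbiased Clipping and Minimax Rates with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ agents that minimize the average of their convex objectives in $\cT$ communication rounds of $\cP$ stochastic gradient queries each. The gradient noise has only a moment of order $p\in(1,2]$. For smooth objectives, and for objectives with bounded gradients, Yu, Liao, Yuan, Ho and Zhou obtained a high probability rate of order $T^{\frac{1-p}{2p}}$, up to logarithms, where $T=\cP\cT$. We obtain the optimal order $T^{\frac{1-p}{p}}$ in both cases. For bounded gradients and independent agents we also determine how the minimax error depends on $m$, $\cP$, $\cT$ and the failure probability $\delta\ge e^{-2m}$. Our upper and lower bounds agree up to constants outside one range of $m$, and up to a factor $\log^{1/p-1/2}(m\cT)$ inside it. For $p<2$ the error can be polynomially smaller than both the minibatch rate and the single-agent rate. The main tool is a signed weight that removes the bias of clipping from an entire local trajectory.
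\end{abstract}

\begin{IEEEkeywords}
Federated learning, heavy-tailed noise, gradient clipping, mirror descent, communication complexity, minimax rate
\end{IEEEkeywords}

\section{Introduction}

In federated optimization, agents with different objectives compute stochastic gradients locally and exchange information through a server only from time to time. Gradient noise in learning problems is often heavy-tailed \cite{simsekli,zhang}. The usual model bounds its $p$th moment by $\sigma^p$ for some $p\in(1,2]$, and the usual remedy is clipping. In this model, Yu, Liao, Yuan, Ho and Zhou \cite{yu} analyzed clipped local mirror descent with averaging every $\cP$ steps. After $T$ steps, their error bound at confidence $1-\delta$ is
\begin{equation}\label{old}
\mathcal O\big(T^{\frac{1-p}{2p}}\log^{c}T\,\log^2(1/\delta)\big),\qquad c>1,
\end{equation}
for smooth objectives \cite[Theorem 3]{yu} and for bounded gradients \cite[Corollary 1]{yu}.

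Sharper results are available in neighboring settings. Let $G$ bound the gradients, let $R$ bound the initial distance to a solution, and let $\cT=T/\cP$ be the number of rounds. For one agent, clipping attains the order $T^{\frac{1-p}{p}}$ \cite{nguyen,liu,hzhang}. If $m$ independent agents pool each round into one minibatch, then \cite[Theorem 1]{liu} gives, for $\log(1/\delta)\le\sqrt\cT$, an error of order
\begin{equation}\label{minibatch}
\frac{GR}{\sqrt\cT}+\sigma R\Big(\frac{\log(1/\delta)}{mT}\Big)^{1-\frac1p}.
\end{equation}
Linear speedup under heavy tails is also known for smooth problems, both convex \cite{gorbunov} and nonconvex \cite{armacki}. Under finite variance, the communication sliding method of Lan, Lee and Zhou \cite{llz} uses local steps to obtain an error of order $1/\cT+1/\sqrt T$, and the term $1/\cT$ is unavoidable \cite{as,scaman}. For identical smooth objectives and finite variance, Woodworth et al.\ \cite{woodworth} showed that the better of minibatching and using a single agent is optimal up to logarithms.

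For $p<2$ it is hard to have the benefits of local steps and of pooling together. An agent must clip at a level suited to its own few samples, and the resulting bias survives averaging over the agents. We remove this bias exactly. At each local step the agent tosses a coin, and either doubles or discards its clipped gradient. It also updates one scalar weight, which may be negative. After weighting, the trajectory has the law of a stochastic gradient method whose gradients are both bounded and unbiased. The heavy tail is carried by the weight, which the server can average over the agents.

Our contributions are the following.
\begin{itemize}
\item We give an algorithm that improves \eqref{old} to $\mathcal O\big((\log(1/\delta)/T)^{1-1/p}\big)$ under either regularity assumption of \cite{yu}. This requires no independence between agents. For independent agents and $\delta\ge e^{-2m}$, its error is of order
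\begin{equation}\label{new}
\frac{GR}{\cT}+\frac{GR}{\sqrt T}+\frac{R}{\sqrt\cT}\min\Big\{G,\frac{\sigma}{\cP^{1-\frac1p}J^{\frac1p-\frac12}}\Big\}+\sigma R\Big(\frac{\log(1/\delta)}{mT}\Big)^{1-\frac1p},
\end{equation}
where $J\in[1,\cP]$ grows logarithmically with $m$ (Theorem~\ref{main}). Up to a constant this is never worse than \eqref{minibatch}, and it can be polynomially better.
\item We prove a lower bound of the same form for all randomized protocols (Theorem~\ref{lower}). It differs from \eqref{new} only in the argument of the logarithm in $J$. In particular, the factor $J^{1/p-1/2}$ belongs to the minimax rate when $m$ is large (Corollary~\ref{tight}).
\end{itemize}

Several ingredients are known. Proximal local problems appear in \cite{fedprox,llz}, and accelerating a Moreau envelope evaluated by subgradient steps appears in \cite{mopes}. Our server runs the method of \cite{lan} with an inexact oracle in the sense of \cite{dgn}, and its clipping level grows with $m$ as in \cite{gorbunov}. Weighting a trajectory by a product of one-step factors is classical importance sampling \cite{glynn}. To our knowledge, the signed weight of Lemma~\ref{weight}, the rate \eqref{new} for $p<2$, and the third hard instance in Theorem~\ref{lower} are new.

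\noindent\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean, $[m]=\{1,\dots,m\}$, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. We write
\[
q=\frac p{p-1},\qquad \gamma=\frac1p-\frac12,\qquad \alpha_t=\frac2{t+1},\qquad A_t=\frac{t(t+1)}2 .
\]
Thus $A_t\alpha_t=t$, $A_t(1-\alpha_t)=A_{t-1}$ and $A_t\alpha_t^2\le2$. From now on, $c$ and $C$ denote positive absolute constants.

\section{Problem setting}

Let $\cX\subset\R^n$ be closed and convex, possibly unbounded. Agent $i$ holds a convex function $f_i$ on $\cX$, and the goal is to solve
\[
\min_{x\in\cX}F(x),\qquad F=\frac1m\sum_{i=1}^mf_i .
\]
The objective in \cite{yu} is $mF$. We assume that a minimizer $x^*$ exists. No similarity between the $f_i$ is assumed, and $\nabla f_i$ denotes a fixed choice of subgradient.

Let $\Phi$ be differentiable and $1$-strongly convex on $\cX$, with Bregman divergence $D_\Phi(x\|y)=\Phi(x)-\Phi(y)-\ip{\nabla\Phi(y)}{x-y}$. As in \cite[Theorems 1--3]{yu}, we are given $x_0\in\cX$ and a bound $R\ge\sqrt{2D_\Phi(x^*\|x_0)}$. Hence
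\[
x^*\in\cK:=\{x\in\cX:\|x-x_0\|\le R\}.
\]
We write $\Pi$ for the projection onto $\cK$. The clipping operator $\clip_\lambda(v)=v/\max\{1,\|v\|/\lambda\}$ is the projection onto the ball of radius $\lambda$ about the origin.

Each agent makes one query per step. Communication takes place at the end of each of $\cT$ rounds of $\cP$ steps, and $T=\cP\cT$.

\begin{ass}\label{noise}
A query $x$ of agent $i$ at step $t$ returns $\widehat\nabla f_i(x;\omega_{i,t})$, where the vectors $(\omega_{1,t},\dots,\omega_{m,t})$, $t\ge1$, are i.i.d. For some $\sigma>0$, some $p\in(1,2]$ and all $x\in\cK$,
\[
\E\widehat\nabla f_i(x;\omega_{i,t})=\nabla f_i(x),\qquad \E\|\widehat\nabla f_i(x;\omega_{i,t})-\nabla f_i(x)\|^p\le\sigma^p .
\]
\end{ass}

We set $\mu=m$ if $\omega_{1,t},\dots,\omega_{m,t}$ are assumed independent, and $\mu=1$ if they may be arbitrarily dependent.

\begin{ass}\label{bounded}
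There is $G>0$ with $\|\nabla f_i(x)\|\le G$ for all $i\in[m]$ and $x\in\cK$.
\end{ass}

Assumption~\ref{bounded} covers both cases treated in \cite{yu}. Indeed, if each $\nabla f_i$ is $L$-Lipschitz and $\|\nabla f_i(x_0)\|\le B$, it holds with $G=B+LR$.

For $\rho>0$ and $x\in\R^n$, define the Moreau envelope
\[
f_i^\rho(x)=\min_{y\in\cK}\Big\{f_i(y)+\frac\rho2\|y-x\|^2\Big\}.
\]
It is convex and has the $\rho$-Lipschitz gradient $\rho(x-y^\circ)$, where $y^\circ$ is the minimizer \cite[Chapter 12]{bc}. We call $v$ an \emph{$\varepsilon$-subgradient} of $f_i^\rho$ at $z$ if $f_i^\rho(x)\ge f_i^\rho(z)+\ip v{x-z}-\varepsilon$ for all $x\in\R^n$.

\begin{lem}\label{envelope}
Under Assumption~\ref{bounded}, let $z\in\cK$. Then $0\le f_i(z)-f_i^\rho(z)\le G^2/(2\rho)$ and $\|\nabla f_i^\rho(z)\|\le G$. Moreover, $\nabla f_i(z)$ is a $G^2/(2\rho)$-subgradient of $f_i^\rho$ at $z$.
\end{lem}
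\begin{proof}
Taking $y=z$ gives $f_i^\rho(z)\le f_i(z)$. Replacing $f_i$ by its linearization at $z$ gives $f_i^\rho(x)\ge f_i(z)+\ip{\nabla f_i(z)}{x-z}-G^2/(2\rho)$. These prove the first and last claims. By strong convexity, the minimizer for $x=z$ satisfies $\rho\|z-y^\circ\|^2\le f_i(z)-f_i(y^\circ)\le G\|z-y^\circ\|$, which bounds the gradient.
\end{proof}

\begin{lem}\label{sums}
Let $X_1,\dots,X_k$ be independent centered random vectors in $\R^n$.
\begin{enumerate}
\item[(i)] $\|\sum_jX_j\|_{L^p}\le2(\sum_j\E\|X_j\|^p)^{1/p}$.
\item[(ii)] If $\|X_j\|\le1$ for all $j$ and $\|u\|\le1$, then $\E\exp\ip{\sum_jX_j}u$ and $\E\cosh\|\sum_jX_j\|$ are both at most $\exp(\sum_j\E\|X_j\|^2)$.
\end{enumerate}
\end{lem}
\begin{proof}
By symmetrization, the left side of (i) is at most $2\|(\sum_j\|X_j\|^2)^{1/2}\|_{L^p}$, and (i) follows since $p\le2$. For (ii), use $e^t\le1+t+t^2$ on $[-1,1]$ and the inequality $\E\cosh\|\sum_jX_j\|\le\prod_j\E(e^{\|X_j\|}-\|X_j\|)$ of Pinelis and Sakhanenko \cite{ps}.
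\end{proof}

\section{The main algorithm and convergence analysis}

We first describe the algorithm. We then analyze a local run, an agent's message and the server, in that order.

Fix $\delta\in(0,1/8]$ and define
\begin{gather*}
\ell=\log\frac1\delta,\qquad r=\frac\ell{\mu\cT},\qquad m_0=\ell\,\cT^{q/2-1},\qquad a=\frac G{\sqrt\cP},\qquad b=\frac\sigma{\cP^{1/q}},\\
J=\min\Big\{\cP,\max\Big\{1,\frac1{2q}\log\frac\mu{m_0}\Big\}\Big\},\qquad
\Gamma=a+\min\{G,bJ^{-\gamma}\},\qquad \rho=\frac{\cT(G+\Gamma\sqrt\cT)}R .
\end{gather*}
The local clipping level $\lambda$ depends on the regime.
\begin{itemize}
\item[(A)] If $\cP=1$ or $G\le bJ^{-\gamma}$, the agents use minibatches and $\lambda$ is not needed.
\item[(B)] If (A) fails and $b\le a$, set $\lambda=2G\sqrt\cP$.
\item[(C)] If (A) fails and $b>a$, set $\lambda=2\max\{G,\sigma(\cP/J)^{1/p}\}$.
\end{itemize}
Put $\sigma_1=43a$. Put $\sigma_2=129e^Jb$ in regime (C), and $\sigma_2=129eb$ otherwise. The server uses
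\begin{equation}\label{serverpar}
\Lambda=2G+\sigma_1r^{-1/2}+\sigma_2r^{-1/p},\qquad \eta=8\rho+\frac{4\cT\Lambda}{\mu R}.
\end{equation}

\begin{algorithm}[htbp]
\caption{Reweighted clipped federated mirror descent}
\textbf{Local run of agent $i$ from $z\in\cK$.} Set $S=\lfloor\cP/2\rfloor$ and $y_0=z$. For $t=1,\dots,S$, query a stochastic gradient $\hat g_t$ at $y_{t-1}$, draw an independent uniform sign $s_t$, and set
\[
w_t=\max\{1,\|\hat g_t\|/\lambda\},\qquad g_t=(1+s_t)\clip_\lambda(\hat g_t),
\]
\begin{equation}\label{localstep}
y_t=\Pi\Big(y_{t-1}-\frac{\alpha_t}\rho\big(g_t+\rho(y_{t-1}-z)\big)\Big).
\end{equation}
Return $h=\rho(z-y_S)$ and $W=\prod_{t=1}^S\big(1+s_t(w_t-1)\big)$.

\medskip
\textbf{Main loop.} Set $u_0=x_0$. For $k=1,\dots,\cT$:

(1) The server broadcasts $z_k=(1-\alpha_k)x_{k-1}+\alpha_ku_{k-1}$.

(2) In regime (A), agent $i$ sends the mean $v_{i,k}$ of $\cP$ stochastic gradients at $z_k$. Otherwise it makes two local runs from $z_k$, with outputs $(h,W)$ and $(h',W')$, and sends
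\[
v_{i,k}=h+(W-1)(h-h').
\]
(3) The server computes $\tilde v_k=\frac1m\sum_i\clip_\Lambda(v_{i,k})$ and
\[
u_k=\arg\min_{x\in\cK}\big\{k\ip{\tilde v_k}x+\eta D_\Phi(x\|u_{k-1})\big\},\qquad x_k=(1-\alpha_k)x_{k-1}+\alpha_ku_k .
\]
\textbf{Output} $x_\cT$.
\end{algorithm}

In Algorithm 1, each agent sends one vector per round and keeps no state between rounds. The second local run serves only as a control variate.

In the next two lemmas we fix an agent and a point $z\in\cK$, and write $f=f_i$ and $d=\nabla f^\rho(z)$. The first lemma adapts the standard argument of \cite{lsb}.

\begin{lem}\label{sgd}
Run \eqref{localstep} with any random vectors $g_t$ that satisfy, conditionally on $g_1,\dots,g_{t-1}$,
\[
\|\E g_t-\nabla f(y_{t-1})\|\le\beta,\qquad \E\|g_t\|^2\le V^2 .
\]
Then $\E\|h-d\|^2\le\beta^2+16V^2/S$. If $\beta=0$, then $\E h$ is an $\varepsilon$-subgradient of $f^\rho$ at $z$ with $\varepsilon=8V^2/(\rho S)$.
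\end{lem}
\begin{proof}
Since $\|y_t-z\|\le(1-\alpha_t)\|y_{t-1}-z\|+\alpha_t\|g_t\|/\rho$, induction gives $\rho\|y_t-z\|_{L^2}\le V$. Hence $\E\|g_t+\rho(y_{t-1}-z)\|^2\le4V^2$.

Let $\phi=f+\frac\rho2\|\cdot-z\|^2$ and fix $u\in\cK$. Expand $\|y_t-u\|^2$, using that $\Pi$ is nonexpansive and $\phi$ is $\rho$-strongly convex. After multiplication by $\rho A_t/2$, this gives
\[
\frac\rho2A_t\E\|y_t-u\|^2\le\frac\rho2A_{t-1}\E\|y_{t-1}-u\|^2+t\,\E\big[\phi(u)-\phi(y_{t-1})+\beta\|y_{t-1}-u\|\big]+\frac{4V^2}\rho .
\]
Summing over $t$ and dividing by $A_S$ yields
\begin{equation}\label{sgdsum}
\frac\rho2\E\|y_S-u\|^2\le\sup_{y\in\cK}\big[\phi(u)-\phi(y)+\beta\|y-u\|\big]+\frac{8V^2}{\rho S}.
\end{equation}
If $u$ minimizes $\phi$ on $\cK$, then $\phi(u)-\phi(y)\le-\frac\rho2\|y-u\|^2$, so the supremum is at most $\beta^2/(2\rho)$. For this $u$ we have $h-d=\rho(u-y_S)$, and the first claim follows.

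If $\beta=0$, the supremum equals $\phi(u)-f^\rho(z)$. Apply Jensen's inequality to \eqref{sgdsum}, with $\E y_S=z-\E h/\rho$, to get
\[
f(u)\ge f^\rho(z)-\varepsilon+\ip{\E h}{u-z}+\frac{\|\E h\|^2}{2\rho},\qquad u\in\cK .
\]
Add $\frac\rho2\|u-x\|^2$ to both sides. The right side is then at least $f^\rho(z)-\varepsilon+\ip{\E h}{x-z}$. Minimizing the left side over $u\in\cK$ proves the second claim.
\end{proof}

The second claim needs exactly unbiased gradients, which clipping does not supply. The weight $W$ restores this property.

\begin{lem}[Unbiased clipping]\label{weight}
Under Assumptions~\ref{noise} and \ref{bounded}, suppose that $\lambda\ge2G$ and $\pi:=(2\sigma/\lambda)^p\le1$. Let $(h,W)$ be the output of a local run.
\begin{enumerate}
\item[(i)] $\E W=1$, and $\E[Wh]$ is an $\varepsilon$-subgradient of $f^\rho$ at $z$ with $\varepsilon=8(4G^2+6\pi\lambda^2)/(\rho S)$.
\item[(ii)] Let $\theta\in(0,1]$, $\pi'=\pi/\theta$ and $\Delta^2=16(\pi'\lambda)^2+16(4G^2+8\pi'\lambda^2)/S$. Then
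\[
\E\|h-d\|^2\le\Delta^2,\qquad \E|W-1|^p\le\theta e^{S\pi'},\qquad \E\big[|W-1|^p\|h-d\|^p\big]\le\theta e^{S\pi'}\Delta^p .
\]
\end{enumerate}
\end{lem}
\begin{proof}
\emph{One step.} Consider a query at $y\in\cK$ and omit the time index. Put $\xi=\hat g-\nabla f(y)$ and $\tilde g=\clip_\lambda(\hat g)=\hat g/w$. If $w>1$, then $\|\hat g\|>2G$, so $\|\hat g\|\le2\|\xi\|$. Therefore
\begin{equation}\label{wmoment}
\E(w-1)\le\E(w^p-1)\le\pi .
\end{equation}
We also have $\|\hat g-\tilde g\|=\lambda(w-1)$ and $\|\tilde g-\nabla f(y)\|\le\min\{\|\xi\|,2\lambda\}$. Since $\sigma^p(2\lambda)^{2-p}\le\pi\lambda^2$, it follows that
\begin{equation}\label{plain}
\|\E g-\nabla f(y)\|\le\pi\lambda,\qquad \E\|g\|^2=2\E\|\tilde g\|^2\le4G^2+4\pi\lambda^2,\qquad \|g\|\le2\lambda .
\end{equation}

\emph{Change of measure.} For a real weight $\kappa=\kappa(\hat g,s)$ with $\sup_y\E|\kappa|<\infty$, define the signed measure $\nu_y(Z)=\E[\kappa\mathbf 1\{g\in Z\}]$. The point $y_{t-1}$ is a function of $g_1,\dots,g_{t-1}$, and each step uses fresh randomness. Conditioning successively, from the last step to the first, gives
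\begin{equation}\label{change}
\E\Big[H(g_1,\dots,g_S)\prod_{t=1}^S\kappa(\hat g_t,s_t)\Big]=\int\nu_{y_0}(dg_1)\cdots\int\nu_{y_{S-1}}(dg_S)\,H(g_1,\dots,g_S)
\end{equation}
for every bounded measurable $H$. Note that $h$ is such a function.

\emph{Proof of (i).} Take $\kappa=1+s(w-1)$. If $s=1$, then $\kappa=w$ and $g=2\tilde g$. If $s=-1$, then $\kappa=2-w$ and $g=0$. Thus
\[
\nu_y(Z)=\tfrac12\E\big[w\mathbf 1\{2\tilde g\in Z\}\big]+\tfrac12(2-\E w)\mathbf 1\{0\in Z\}.
\]
By \eqref{wmoment}, $\E w\le2$. So $\nu_y$ is a probability measure, even though $\kappa$ may be negative. Its mean is $\E[w\tilde g]=\E\hat g=\nabla f(y)$. Its second moment is $2\E[w\|\tilde g\|^2]\le4G^2+6\pi\lambda^2$. By \eqref{change}, $\E W=1$, and $\E[Wh]$ is the mean of $h$ when each $g_t$ is drawn from $\nu_{y_{t-1}}$. Lemma~\ref{sgd} with $\beta=0$ proves (i).

\emph{Proof of (ii).} The first bound follows from \eqref{plain} and Lemma~\ref{sgd}. For the other two, take $\kappa=1+(w^p-1)/\theta$. Expanding the products and using $\theta\le1$, we find
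\[
|W-1|^p\le\Big(\prod_tw_t-1\Big)^p\le\prod_tw_t^p-1\le\theta\prod_t\kappa(\hat g_t,s_t).
\]
Now $\nu_y$ is a positive measure with mass in $[1,1+\pi']$. Let $\bar\nu_y$ be its normalization, and let $\bar\E$ denote expectation when each $g_t$ is drawn from $\bar\nu_{y_{t-1}}$. By \eqref{change}, for bounded $H\ge0$,
\[
\E\big[|W-1|^pH\big]\le\theta e^{S\pi'}\,\bar\E H .
\]
By \eqref{wmoment} and \eqref{plain}, the mean of $\bar\nu_y$ is within $\pi\lambda+3\pi'\lambda\le4\pi'\lambda$ of $\nabla f(y)$, and its second moment is at most $4G^2+8\pi'\lambda^2$. Lemma~\ref{sgd} gives $\bar\E\|h-d\|^2\le\Delta^2$. It remains to take $H=1$ and $H=\|h-d\|^p$.
\end{proof}

Let $\cF_k$ be the $\sigma$-algebra generated by the first $k$ rounds.

\begin{pro}\label{message}
Under Assumptions~\ref{noise} and \ref{bounded}, conditionally on $\cF_{k-1}$, the mean of $v_{i,k}$ is a $672\Gamma^2/\rho$-subgradient of $f_i^\rho$ at $z_k$. Moreover, with $d$ an $\cF_{k-1}$-measurable vector,
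\begin{equation}\label{split}
v_{i,k}=d+\xi_1+\xi_2,\qquad \|d\|\le G,\qquad \|\xi_1\|_{L^2}\le\sigma_1,\qquad \|\xi_2\|_{L^p}\le\sigma_2 .
\end{equation}
\end{pro}
\begin{proof}
In regime (A) we have $\Gamma\ge G$, so the first claim follows from Lemma~\ref{envelope}. Take $d=\nabla f_i(z_k)$ and $\xi_1=0$. Lemma~\ref{sums}(i) gives $\|\xi_2\|_{L^p}\le2b$.

In the other regimes, $\cP/3\le S\le\cP$ and $\lambda\ge2G$. Take $d=\nabla f_i^\rho(z_k)$. We check below that $\pi\le1$. The two runs are independent, so Lemma~\ref{weight} gives $\E v_{i,k}=\E[Wh]$ and
\[
\|(W-1)(h-h')\|_{L^p}\le2(\theta e^{S\pi'})^{1/p}\Delta .
\]

In regime (B), choose $\theta=(b/a)^p$. Then $\pi=\theta/\cP$, $\pi'=1/\cP$, $\pi'\lambda=2a$ and $\pi'\lambda^2=4\cP a^2$. Hence $\Delta^2\le1792a^2\le(43a)^2$. Take $\xi_1=h-d$ and $\xi_2=(W-1)(h-h')$, so that $\|\xi_2\|_{L^p}\le86eb$.

In regime (C), choose $\theta=1$. The definition of $\lambda$ gives
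\[
\pi\le J/\cP\le1,\qquad \pi\lambda\le2bJ^{1/q},\qquad \pi\lambda^2\le4\cP\max\{a,bJ^{-\gamma}\}^2 .
\]
As $a<b$, we get $\Delta\le43bJ^{1/q}\le43be^{J/q}$. Take $\xi_1=0$ and $\xi_2=v_{i,k}-d$, so that $\|\xi_2\|_{L^p}\le3e^{J/p}\Delta\le129e^Jb$.

In both regimes $G^2\le\cP\Gamma^2$ and $\pi\lambda^2\le4\cP\Gamma^2$. The value of $\varepsilon$ in Lemma~\ref{weight}(i) is therefore at most $672\Gamma^2/\rho$.
\end{proof}

We turn to the server. Write $\bar v_k=\frac1m\sum_i\E[v_{i,k}\mid\cF_{k-1}]$.

\begin{pro}\label{server}
Let $\rho,\sigma_1,\sigma_2,\varepsilon\ge0$ be arbitrary, and let the server use \eqref{serverpar}. Suppose that \eqref{split} holds, and that the messages of a round are conditionally independent if $\mu=m$. Suppose also that a function $\bar F$ satisfies
\begin{equation}\label{oracle}
-\varepsilon\le\bar F(x)-\bar F(z_k)-\ip{\bar v_k}{x-z_k}\le\rho\|x-z_k\|^2+\varepsilon
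\end{equation}
for all $x\in\cK$ and all $k$. Then, with probability at least $1-\delta$,
\[
\bar F(x_\cT)-\bar F(x^*)\le\frac{8\rho R^2}{\cT^2}+2\cT\varepsilon+164R\big(2Gr+\sigma_1r^{1/2}+\sigma_2r^{1/q}\big).
\]
\end{pro}
\begin{proof}
\emph{Clipping error.} Condition on $\cF_{k-1}$. As $\Lambda\ge2G$, a message $v=d+\xi_1+\xi_2$ satisfies
\[
\|v-\clip_\Lambda v\|\le(\|\xi_1\|-\Lambda/4)_++(\|\xi_2\|-\Lambda/4)_+\le4\Lambda Y,\qquad Y:=\frac{\|\xi_1\|^2}{\Lambda^2}+\frac{\|\xi_2\|^p}{\Lambda^p}.
\]
It also satisfies $\|\clip_\Lambda v-d\|^2\le\min\{\|\xi_1\|+\|\xi_2\|,2\Lambda\}^2\le4\Lambda^2Y$. By \eqref{serverpar}, $\E Y\le2r$. Define
\[
X_{i,k}=\frac{\clip_\Lambda v_{i,k}-\E\clip_\Lambda v_{i,k}}{2\Lambda},\qquad X_k=\frac\mu m\sum_iX_{i,k}.
\]
Then $\|X_{i,k}\|\le1$, $\E\|X_{i,k}\|^2\le2r$, and
\begin{equation}\label{decomp}
\Big\|\tilde v_k-\bar v_k-\frac{2\Lambda}\mu X_k\Big\|\le8\Lambda r .
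\end{equation}
For $\|u\|\le1$ we have
\begin{equation}\label{mgf}
\E e^{\ip{X_k}u}\le e^{2\mu r},\qquad \E\cosh\|X_k\|\le e^{2\mu r}.
\end{equation}
If $\mu=m$, this is Lemma~\ref{sums}(ii). If $\mu=1$, apply that lemma to each $X_{i,k}$ and use Jensen's inequality for the average over $i$.

\emph{One round.} Let $l_k(x)=\bar F(z_k)+\ip{\bar v_k}{x-z_k}$ and $\tau_k=\|u_k-u_{k-1}\|/(2R)\in[0,1]$. We have $x_k-z_k=\alpha_k(u_k-u_{k-1})$ and $A_kl_k(x_k)=A_{k-1}l_k(x_{k-1})+k\,l_k(u_k)$. Apply the upper bound in \eqref{oracle} at $x_k$, and the lower bound at $x_{k-1}$ and $x^*$. With $E_k=A_k(\bar F(x_k)-\bar F(x^*))$, we obtain
\[
E_k\le E_{k-1}+k\ip{\bar v_k}{u_k-x^*}+8\rho R^2\tau_k^2+2A_k\varepsilon .
\]
Put $D_k=D_\Phi(x^*\|u_k)$. The optimality of $u_k$ and the three-point identity for $D_\Phi$ give
\[
k\ip{\tilde v_k}{u_k-x^*}\le\eta(D_{k-1}-D_k)-2\eta R^2\tau_k^2 .
\]
Let $Q=4\cT\Lambda R/\mu$, so that $\eta R^2=8\rho R^2+Q$. The vector $e_k=k(x^*-u_{k-1})/(2R\cT)$ is $\cF_{k-1}$-measurable and has norm at most $1$. The last two displays and \eqref{decomp} imply
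\[
E_k\le E_{k-1}+\eta(D_{k-1}-D_k)+2A_k\varepsilon+16kR\Lambda r+Q\big(\ip{X_k}{e_k}+\|X_k\|\tau_k-\tau_k^2\big).
\]

\emph{Summation.} For $t\ge0$ and $\tau\in[0,1]$, we have $t\tau-\tau^2\le\min\{t^2,t\}\le3\log\cosh t$. The last bracket is thus at most
\[
Z_k:=\ip{X_k}{e_k}+3\log\cosh\|X_k\| .
\]
By the Cauchy--Schwarz inequality and \eqref{mgf}, $\E[e^{Z_k/6}\mid\cF_{k-1}]\le e^{2\mu r}$. Since $\mu r\cT=\ell$, Markov's inequality gives $\sum_kZ_k\le18\ell$ with probability at least $1-\delta$. On this event,
\[
E_\cT\le4\rho R^2+Q/2+18Q\ell+A_\cT(2\cT\varepsilon+16R\Lambda r).
\]
Divide by $A_\cT\ge\cT^2/2$, and use $\ell\ge1$ and $Q\ell/A_\cT\le8R\Lambda r$. Finally, $\Lambda r=2Gr+\sigma_1r^{1/2}+\sigma_2r^{1/q}$.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Under Assumptions~\ref{noise} and \ref{bounded}, for all $m,\cP,\cT\ge1$ and $\delta\in(0,1/8]$, Algorithm 1 satisfies $F(x_\cT)-F(x^*)\le C\,\mathcal U$ with probability at least $1-\delta$, where
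\[
\mathcal U=\frac{GR(1+\ell/\mu)}{\cT}+GR\sqrt{\frac{1+\ell/\mu}T}+\frac R{\sqrt\cT}\min\Big\{G,\frac\sigma{\cP^{1/q}J^\gamma}\Big\}+\sigma R\Big(\frac\ell{\mu T}\Big)^{1/q}.
\]
\end{thm}
\begin{proof}
Let $\bar F=\frac1m\sum_if_i^\rho$ and $\varepsilon=672\Gamma^2/\rho$. By Proposition~\ref{message}, the lower bound in \eqref{oracle} holds for every $x\in\R^n$. By smoothness,
\[
\bar F(x)\le\bar F(z_k)+\ip{\nabla\bar F(z_k)}{x-z_k}+\frac\rho2\|x-z_k\|^2 .
\]
Comparing the two at $x=z_k+(\bar v_k-\nabla\bar F(z_k))/\rho$ gives $\|\bar v_k-\nabla\bar F(z_k)\|^2\le2\rho\varepsilon$. The upper bound in \eqref{oracle} then follows from Young's inequality. Proposition~\ref{server} and Lemma~\ref{envelope} show that, with probability at least $1-\delta$,
\[
F(x_\cT)-F(x^*)\le C\Big(\frac{\rho R^2}{\cT^2}+\frac{G^2+\cT\Gamma^2}\rho\Big)+CR\big(Gr+ar^{1/2}+\sigma_2r^{1/q}\big).
\]
By the choice of $\rho$, the first bracket is at most $2GR/\cT+2\Gamma R/\sqrt\cT\le2\,\mathcal U$. Next,
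\[
Gr=\frac{G\ell}{\mu\cT},\qquad ar^{1/2}=G\sqrt{\frac\ell{\mu T}},
\]
and
\begin{equation}\label{stat}
br^{1/q}=\sigma\Big(\frac\ell{\mu T}\Big)^{1/q}=\frac b{\sqrt\cT}\Big(\frac{m_0}\mu\Big)^{1/q}.
\end{equation}
This settles every case except regime (C) with $J>1$. In that case $(m_0/\mu)^{1/q}\le e^{-2J}$, so
\[
e^Jbr^{1/q}\le\frac{be^{-J}}{\sqrt\cT}\le\frac{bJ^{-\gamma}}{\sqrt\cT}=\frac{\min\{G,bJ^{-\gamma}\}}{\sqrt\cT}.
\]
The last equality holds because (A) fails.
\end{proof}

The guarantee in \cite{yu} does not require a known horizon. Restarting gives the same property here.

\begin{cor}\label{anytime}
Under Assumptions~\ref{noise} and \ref{bounded}, for $j=0,1,\dots$ run Algorithm 1 with $2^j$ rounds and failure probability $\delta/(2(j+1)^2)$. With probability at least $1-\delta$, for all $\cT\ge1$ simultaneously, the latest output available after $\cT$ rounds satisfies the bound of Theorem~\ref{main} with $\ell=\log\big(2(1+\log_2\cT)^2/\delta\big)$.
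\end{cor}
\begin{proof}
The failure probabilities sum to less than $\delta$. The last completed run has between $\cT/4$ and $\cT$ rounds. Its values of $\ell$ and $m_0$ are at most those in the statement, so its value of $J$ is at least as large.
\end{proof}

For smooth objectives, Proposition~\ref{server} also applies without the envelope.

\begin{thm}\label{smooth}
Suppose that Assumption~\ref{noise} holds, that each $\nabla f_i$ is $L$-Lipschitz on $\cK$, and that $\|\nabla f_i(x_0)\|\le B$. Run Algorithm 1 with the messages of regime (A) and with $G=B+LR$, $\rho=L$, $\sigma_1=0$, $\sigma_2=2b$. Then, with probability at least $1-\delta$,
\[
F(x_\cT)-F(x^*)\le C\Big[\frac{LR^2}{\cT^2}+\frac{GR\ell}{\mu\cT}+\sigma R\Big(\frac\ell{\mu T}\Big)^{1/q}\Big].
\]
\end{thm}
\begin{proof}
Lemma~\ref{sums}(i) gives \eqref{split}. Since $\bar v_k=\nabla F(z_k)$, condition \eqref{oracle} holds with $\bar F=F$ and $\varepsilon=0$. Apply Proposition~\ref{server}.
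\end{proof}

\begin{rmk}
Fix $m$ and $\cP$, as in \cite{yu}. For $T\ge\ell$, Theorem~\ref{main} gives the rate $\mathcal O((\ell/T)^{1-1/p})$, already with $\mu=1$. This doubles the exponent in \eqref{old}, removes the factor $\log^cT$, and lowers the power of $\log(1/\delta)$ from $2$ to $1-1/p$. Uniformity in time adds only $\mathcal O(\log\log T)$ to $\ell$. Convexity of $D_\Phi$ in its second argument is no longer assumed.

These gains come from a different algorithm. It projects onto $\cK$, and it uses the mirror map only at the server. Its tuning uses $R$, $\sigma$ and $\delta$, as does that of \cite[Theorem 3]{yu} but not that of \cite[Corollary 1]{yu}.
\end{rmk}

\begin{rmk}
For a comparison with the other known rates, take $G=\sigma=R=1$, $p=4/3$, a fixed $\delta$, and independent agents with $m=\cP=\cT$. The minibatch bound \eqref{minibatch} has order $\cT^{-1/2}$. So does the single-agent rate $T^{-1/4}$. Theorem~\ref{main} gives $\cT^{-3/4}=(mT)^{-1/4}$, which is optimal even for a sequential method with all $mT$ queries.

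Theorem~\ref{smooth} is a smaller advance. Its last term is known from \cite{gorbunov} up to logarithmic factors, and the accelerated method there has no term of order $1/\cT$.
\end{rmk}

\section{Lower bounds}

Let $\cX$ be the ball of radius $R$ about $x_0=0$, and let $\Phi=\frac12\|\cdot\|^2$. In a \emph{protocol}, each query of an agent is a point of $\cX$ that depends measurably on a shared random seed, on all oracle answers from completed rounds, and on the agent's own earlier answers. The output $\hat x\in\cX$ may depend on the seed and on all answers. Message length and computation are unrestricted.

The first two instances below are versions of those in \cite{as,scaman} and \cite{nemirovski}. The fourth is the usual instance for heavy-tailed mean estimation \cite{devroye}. The third uses rare informative answers, as in \cite{arjevani,woodworth}, and spreads each subgradient over so many directions that even the luckiest agent advances only a bounded number of blocks per round.

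\begin{thm}\label{lower}
Let $m\ge2$, $\delta\in(0,1/8]$ and $\bar J=\min\{\cP,\lceil\log(10m\cT)\rceil\}$. Let $n$ be sufficiently large in terms of $m$, $\cP$ and $\cT$. For every protocol there is an instance satisfying Assumptions~\ref{noise} and \ref{bounded}, with independent agents if $\mu=m$, on which
\[
F(\hat x)-F(x^*)\ge cR\Big[\frac G\cT+\frac G{\sqrt T}+\frac1{\sqrt\cT}\min\Big\{G,\frac\sigma{\cP^{1/q}\bar J^\gamma}\Big\}+\min\Big\{G,\sigma\Big(\frac\ell{\mu T}\Big)^{1/q}\Big\}\Big]
\]
with probability greater than $\delta$.
\end{thm}
\begin{proof}
By scaling, assume $R=1$. It suffices to give one instance for each term.

\emph{Hidden coordinates.} The first three instances use a uniformly random $n\times N$ matrix $U$ with orthonormal columns $U_1,\dots,U_N$. Put $\chi_j(x)=\ip{U_j}x$, $\zeta=N^{-1/2}$ and $\tau=\zeta/(4N)$. Every answer will have the form $Uv$, with $v$ in a finite set $\mathcal V\subset\R^N$ that does not depend on $U$ or $n$. For a given query or output, call an index $j$ \emph{known} if it lies in the support of $v$ for some answer $Uv$ on which that point may depend. We claim that, with probability at least $0.9$,
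\begin{equation}\label{hidden}
|\chi_j(x)|<\tau\quad\text{for every query or output $x$ and every unknown $j\in[N]$.}
\end{equation}
To see this, fix an array in $\mathcal V^{mT}$ and feed the corresponding answers to the protocol. Each $x$ is then a function of the seed and the known columns. Given these, an unknown column is uniform on the unit sphere of a subspace of dimension at least $n-N$, so $\E\chi_j(x)^2\le1/(n-N)$. A union bound over arrays, points and indices bounds the failure probability by $|\mathcal V|^{mT}(mT+1)N/(\tau^2(n-N))$. This is at most $0.1$ for large $n$.

We work on the event \eqref{hidden}. Each of the first three bounds will hold with probability at least $0.8$ for random $U$, and hence for some fixed $U$.

\emph{First term.} Let $N=\cT+1$ and $\chi_0\equiv\zeta$. Use exact subgradients of
\[
f_i=\frac G{\sqrt N}\sum_{j\in[N],\ j\equiv i\ (\mathrm{mod}\ 2)}(\chi_{j-1}-\chi_j-2\tau)_+ .
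\]
Each coordinate occurs at most once in $f_i$, so the subgradients have norm at most $G$. For $j\ge2$, the $j$th summand vanishes near a query if both $j-1$ and $j$ are unknown.

Suppose that all known indices lie in $[k-1]$ at the start of round $k$. By induction over its steps, an agent with the parity of $k$ receives answers supported in $[k]$. Every other agent receives answers supported in $[k-1]$. Hence $N$ is unknown at the output, and the $N$ summands add up to at least $\zeta-(2N+1)\tau\ge\zeta/4$. Each parity is held by at least $m/3$ agents, so $F(\hat x)\ge G/(12N)$. On the other hand, $F(\zeta\sum_jU_j)=0$.

\emph{Second term.} Put $\psi_j=\chi_j-2j\tau$. By \eqref{hidden}, unknown indices $j<j'$ satisfy
\begin{equation}\label{order}
\psi_j>\psi_{j'},
\end{equation}
and every unknown $j$ satisfies $\psi_j\ge-3\zeta/4$. At the point $-\zeta\sum_jU_j$, all $\psi_j$ are at most $-\zeta$.

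Let $N=T+1$, and use exact subgradients of $f_i=G\max_j\psi_j$. By \eqref{order} and induction, all answers at step $t$ are supported in $[t]$. So $N$ is unknown at the output, and the error is at least $G\zeta/4$.

\emph{Third term.} Let
\[
N=(2\cT+1)\bar J,\qquad \pi=\frac{\bar J}{e^2\cP},\qquad G'=\min\Big\{G,\frac{\sigma\pi^{1/q}}{2\sqrt{\bar J}}\Big\}.
\]
Let $I(x)$ index the $\bar J$ largest values of $\psi_j(x)$, with ties broken by a fixed rule. All agents hold the convex function
\[
f_i(x)=\frac{G'}{\sqrt{\bar J}}\sum_{j\in I(x)}\psi_j(x).
\]
Independently for each query, the oracle returns $0$ with probability $1-\pi$. Otherwise it returns $G'\sqrt{\bar J}\,U_j/\pi$, with $j$ uniform in $I(x)$. The mean of the answer is a subgradient of norm $G'$. Its $L^p$ norm is $G'\sqrt{\bar J}\pi^{-1/q}\le\sigma/2$, so Assumption~\ref{noise} holds.

With probability at least $0.9$, no agent receives more than $\bar J$ nonzero answers in any round. This is trivial if $\bar J=\cP$. Otherwise, the failure probability for one agent and one round is at most $(e\cP\pi/\bar J)^{\bar J}=e^{-\bar J}\le1/(10m\cT)$.

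On this event, suppose that all known indices lie in $[M]$ at the start of a round. At each query, at least $\bar J$ of the indices $M+1,\dots,M+2\bar J$ are unknown to the agent. As long as all larger indices are unknown as well, \eqref{order} gives $I(x)\subset[M+2\bar J]$. By induction over the steps, every answer in the round is supported in $[M+2\bar J]$. Thus the last $\bar J$ indices are unknown at the output. The error is at least
\[
\frac{G'\sqrt{\bar J}\,\zeta}4=\frac{G'}{4\sqrt{2\cT+1}},\qquad\text{where}\quad G'\ge\frac1{2e}\min\Big\{G,\frac\sigma{\cP^{1/q}\bar J^\gamma}\Big\}.
\]

\emph{Fourth term.} Let $\pi=\min\{1/2,\log(1/(4\delta))/(2\mu T)\}$ and $G'=\min\{G,\sigma\pi^{1/q}/2\}$. Fix a unit vector $u$, and give all agents $f_i(x)=sG'\ip ux$ with the same sign $s$. The oracle returns $sG'u/\pi$ with probability $\pi$, and $0$ otherwise. The agents use independent coins if $\mu=m$, and one common coin per step if $\mu=1$. Both assumptions hold as before.

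All answers are zero with probability $(1-\pi)^{\mu T}\ge4\delta$. Given this event, the law of $\hat x$ does not depend on $s$. For one of the two signs, the error is therefore at least $G'$ with probability at least $2\delta$. Finally, $\log(1/(4\delta))\ge\ell/3$.
\end{proof}

The fourth instance is linear, so it also shows that the last term in Theorem~\ref{smooth} is optimal for large $T$. For Theorem~\ref{main} we have the following.

\begin{cor}\label{tight}
Let $\mu=m\ge2$ and $e^{-2m}\le\delta\le1/8$. Let $\mathcal E^*$ be the smallest error that can be guaranteed with probability $1-\delta$, in all dimensions, under Assumptions~\ref{noise} and \ref{bounded}. Then
\[
c\,\bar J^{-\gamma}\min\{GR,\mathcal U\}\le\mathcal E^*\le C\min\{GR,\mathcal U\}.
\]
The factor $\bar J^{-\gamma}$ can be omitted if $p=2$ or $m\le m_0$. It can be replaced by a constant depending only on $p$ if $m\ge m_0^2$.
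\end{cor}
\begin{proof}
The upper bound follows from Theorem~\ref{main} and $F(x_0)-F(x^*)\le GR$. If $\sigma(\ell/(mT))^{1/q}\ge G$, Theorem~\ref{lower} gives $\mathcal E^*\ge cGR$. Otherwise, since $1+\ell/m\le3$, it matches the first, second and fourth terms of $\mathcal U$. It matches the third within a factor $(\bar J/J)^\gamma\le\bar J^\gamma$.

If $p=2$, then $\gamma=0$. If $m\le m_0$, then \eqref{stat} shows that the fourth term dominates the third. If $p<2$ and $m\ge m_0^2$, then $\log(m/m_0)\ge\frac12\log m$ and $(q-2)\log\cT\le\log m$. Hence $\bar J/J$ is bounded in terms of $p$.
\end{proof}

\section{Conclusion}

A signed weight on each local trajectory removes the bias of clipping, so that local steps and averaging over agents can be used together under heavy-tailed noise. This raises the exponent of the high probability rate in \cite{yu} from $(p-1)/(2p)$ to the optimal $(p-1)/p$. For bounded gradients, independent agents and $\delta\ge e^{-2m}$, it gives the minimax error up to constants depending on $p$, except when $p<2$ and $m_0<m<m_0^2$. In that range a factor of order at most $\log^{1/p-1/2}(m\cT)$ remains between our bounds. We also leave open whether the factors $1+\ell/\mu$ in Theorem~\ref{main} can be removed, and whether the same rate is attainable without knowing $p$ and $\sigma$.

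\end{document}
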